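# Knightian Revelation and Surplus Extraction from Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *Knightian player* knows only a set of candidates for his own valuation. The VCG mechanism is known to be approximately efficient when such players minimize regret. We study what arbitrary mechanisms can obtain from them, in unrestricted combinatorial auctions with $n\ge2$ players and $m$ goods.

(a) For every $\varepsilon\in(0,1)$, there is a probabilistic direct mechanism in which a player's unique regret-minimizing strategy, pure or mixed, is to report the closed convex hull of his candidate set. No player is subsidized or pays more than his highest reported value for what he receives. If values are known to within $\delta$, the expected welfare and the expected *revenue* are both at least $(1-\varepsilon)\mathrm{MSW}-\min\{n,m\}\delta$, where MSW is the maximum social welfare. The mechanism accepts arbitrarily inaccurate reports. If the inaccuracy of reports is capped, no such mechanism guarantees revenue above a fraction $2/3$ of MSW, even up to an additive constant.

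(b) If unused strategies are allowed and individual rationality is not required, we characterize all implementable rules. They include one whose worst-case welfare loss is the smallest possible on every profile of candidate sets.

# 1 Introduction

Chiesa, Micali and Zhu have asked what auctions can achieve when each player knows his values only to within $\delta$. In dominant strategies the answer is essentially nothing, already for one good and even if players may report sets [CMZ15]. In undominated strategies the VCG can lose $(2^m-3)\delta$ of welfare [CMZ14b]. In pure regret-minimizing strategies it loses at most $2\min\{n,m\}\delta$, and in mixed ones $O(n^2\delta)$ [CMZ14c].

The last result concerns one mechanism. It leaves open how much a designer can learn from regret-minimizing Knightian players, and what he can do with it.

We prove that he can learn everything that affects their preferences, namely the closed convex hull of each candidate set, and can use it almost without restriction. Theorem 1 does this with a direct, individually rational mechanism that collects nearly the entire surplus. Theorem 2 characterizes the implementable rules when these two requirements are dropped. Theorem 3 shows that, for direct mechanisms, Knightian uncertainty *helps* the seller: the revenue of Theorem 1 is unattainable if reports must have bounded inaccuracy.

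**Related work.** Hyafil and Boutilier [HB04] and Renou and Schlag [RS11] study mechanism design for regret minimizers who know their own preferences. Closest to our revenue results are Halpern and Pass [HP12]. For exact valuations, they obtain revenue $\mathrm{MSW}/2$ from a first-price auction and show that truthful mechanisms in their setting cannot do much better. Theorem 3 is a barrier of that kind, and Theorem 1 shows that it disappears in the full Knightian model. Crémer and McLean [CM88] extract the full surplus using a known correlated prior, and Di Tillio, Kos and Messner [DKM17] raise revenue from maxmin players by hiding the rules. We use no prior, and our rules are public.

Our construction draws on four older ideas: balancing the regret of overpaying against that of losing [LR89, HP12], equalizing a player's payoff across states [BOP06], the dependence of regret on unchosen options [Che54], and implementation with probability $1-\varepsilon$ [AS91].

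# 2 Model

We use the model of [CMZ14c], with $n\ge2$ players and $m\ge1$ goods. An allocation $A$ gives disjoint bundles $A_1,\dots,A_n\subseteq[m]$ to the players. An outcome $(A,P)$ also specifies prices $P_i\ge0$, so there are no subsidies.

Let $d=2^m-1$. A valuation is a vector $\theta\in\Theta=\mathbb R_{\ge0}^d$ indexed by the non-empty bundles, with $\theta(\varnothing)=0$. Player $i$'s utility $U_i$ is $\theta_i(A_i)-P_i$, and he is risk neutral.

A *lottery* is a vector $x\in\mathbb R^d_{\ge0}$ whose *mass* $\sum_Sx(S)$ is at most 1. It awards bundle $S$ with probability $x(S)$. At expected price $p$ it gives utility $\theta\cdot x-p$. We write $e_S$ for the lottery that always awards $S$, with $e_\varnothing=0$, and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise.

## 2.1 Knightian Valuation Uncertainty

Player $i$ knows only that his valuation lies in a non-empty bounded *candidate set* $K_i\subset\Theta$. He knows nothing about his opponents. For a candidate set $K$, let

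$$K^\perp(S)=\inf_{\theta\in K}\theta(S),\qquad K^\top(S)=\sup_{\theta\in K}\theta(S),\qquad \tau(K)=\max_SK^\top(S),\qquad h_K(w)=\sup_{\theta\in K}\theta\cdot w .$$

**Definition 2.1.** *$K$ is* $\delta$-approximate *if $K^\top(S)-K^\perp(S)\le\delta$ for all $S$. It is* blank *if $K=[0,\lambda]^d$ for some $\lambda>0$.*

A player with a blank set knows nothing but an upper bound on his values.

Let $\widehat K$ be the closed convex hull of $K$. Let $\mathcal C$ be the space of non-empty compact convex subsets of $\Theta$, with the $\ell_\infty$ Hausdorff distance. A set $C\in\mathcal C$ is determined by $h_C$, which is continuous, positively homogeneous and subadditive.

## 2.2 Social Welfare, Mechanisms, and Knightian Regret

**Social welfare and revenue.** We let $\mathrm{SW}(\theta,A)=\sum_i\theta_i(A_i)$ and $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$. The revenue is $\sum_iP_i$. An allocation has at most $\kappa\stackrel{\text{def}}{=}\min\{n,m\}$ non-empty bundles.

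**Mechanisms and regret.** A mechanism $M$ maps each strategy profile to a distribution over outcomes with finite expected prices. The regret of a possibly mixed strategy $\sigma$ of player $i$ is

$$R_i(K,\sigma)\stackrel{\text{def}}{=}\sup_{\theta\in K}\ \sup_{t}\ \sup_{s'}\Big(U_i\big(\theta,M(s',t)\big)-\mathbb E_{s\sim\sigma}U_i\big(\theta,M(s,t)\big)\Big),$$

where $t$ ranges over all pure strategy profiles of his opponents. The expression in parentheses is affine in $\theta$, so $R_i(K,\sigma)=R_i(\widehat K,\sigma)$. Pure regret-minimizing strategies minimize $R_i$ among pure strategies, and mixed ones among all mixed strategies. Maps on strategy spaces are assumed measurable throughout.

**Definition 2.2.** *A mechanism is* direct *if each player's strategy set is $\mathcal C$. A direct mechanism is*

- strictly truthful *if $R_i(K,\widehat K)<R_i(K,\sigma)$ for all $i$, all $K$, and all mixed strategies $\sigma$ other than the pure report $\widehat K$;*
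- individually rational *if $P_i\le C_i^\top(A_i)$ for all $i$, all report profiles $C$, and all realizations of its coins.*

A strategy that dominates $\widehat K$ would have no larger regret. So under strict truthfulness $\widehat K$ is undominated, and it is also the choice of a player who uses regret only to refine his undominated strategies, as in [CMZ14a].

Under individual rationality, reporting $\{0\}$ is free. A truthful player never loses more than his own inaccuracy, so he never loses anything if he knows his valuation.

**Rules.** A *rule* $f$ maps profiles of candidate sets to distributions over outcomes with finite expected prices. It is *hull-based* if it is a (measurable) function of $(\widehat K_1,\dots,\widehat K_n)$. It is *safe* if it always charges $P_i\le K_i^\perp(A_i)$.

For $H\ge0$, the rule $F_H$ considers the allocations in which every non-empty $A_i$ has $K_i^\perp(A_i)\ge H$. It picks one that maximizes $\sum_iK_i^\perp(A_i)$, breaking ties in a fixed order, and charges $P_i=K_i^\perp(A_i)$. It is safe and hull-based.

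# 3 The First Theorem

**Theorem 1.** *For all $n\ge2$, $m\ge1$, $\varepsilon\in(0,1)$, and all safe hull-based rules $f$, there is a probabilistic direct mechanism that is strictly truthful and individually rational, and has the following properties.*

*(a) If no report is blank, it runs $f$ with probability $1-\varepsilon$.*

*(b) If $f=F_0$, then for all $\delta$, all products $K$ of $\delta$-approximate candidate sets (blank or not), and all $\theta\in K$, the expected revenue and the expected social welfare under truthful reports are both at least*

$$(1-\varepsilon)\,\mathrm{MSW}(\theta)-\min\{n,m\}\,\delta .$$

**Discussion.** The mechanism needs to know neither $\delta$ nor a bound on the values, and $f$ need not be monotone in any sense. We show in Section 4 that the additive term is asymptotically optimal for welfare.

Every strategy is the unique regret minimizer of some candidate set. So a player who knows that his opponents minimize regret can still rule out none of their strategies, and guarantee (b) applies to every report profile.

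The mechanism is infinite and discontinuous, and its incentives, though strict, can be small. The theorem measures the power of the solution concept, and is not a proposal for a practical auction.

The idea is as follows. A report determines a bid in each of many hypothetical first-price sales, one for each direction $w$ in a dense set. The regret of buying in direction $w$ is $h_K(w)$ plus the price. The player may also miss a free prize, in which case he gets a consolation that grows with his bids. He therefore raises every bid until all these regrets are equal, and his bids then trace out $h_K$. The common regret is almost $\tau(K)$, which is at least any regret he can feel in the real auction. The hypothetical sales take place only against an opponent so uncertain that the bound in (b) is non-positive.

**Proof.** We first build a one-player gadget, in a form general enough for Section 4 too.

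**Audits.** An *audit* consists of

- a finite non-empty set $Y$ of lotteries;
- a finite or countable list of pairs of lotteries $(x_k,y_k)$, $k=1,2,\dots$, with $x_1=y_1$;
- numbers $\alpha\in[0,1)$ and $\beta\ge0$, not both zero.

Let $w_k=y_k-x_k$ and $z(C)=\max_{y\in Y}h_C(y)$. For all $k$ and all $C\in\mathcal C$ we require

$$\alpha y_k\le x_k\quad\text{and}\quad h_C(y_k)\le z(C),\tag{3.1}$$

$$h_C(\pm w_k)\le(1-\alpha)z(C),\tag{3.2}$$

$$h_C(x_k)+h_C(w_k)\le2(1-\alpha)z(C).\tag{3.3}$$

The audit is *fine* if (3.2) still holds when its right side is divided by 4.

Let $\chi(u)=u/(1+u)$. To each report $C$ we attach a number $\rho(C)\ge(1-\alpha)z(C)$, *bids* $b_k(C)$, and a *score* $\xi(C)$, by the equations

$$b_k=\rho-h_C(w_k),\qquad \xi=\sum_k2^{-k}\chi\big(\sqrt{b_k}\big),\qquad \rho=(1-\alpha\xi)\,z(C)+\beta(2-\xi).\tag{3.4}$$

These have a unique solution. Indeed, for $\rho\ge(1-\alpha)z(C)$ the bids are non-negative by (3.2), and $\xi\in[0,1)$ is continuous and increasing in $\rho$. So the right side of the last equation is continuous and non-increasing in $\rho$, and it is at least $(1-\alpha)z(C)$.

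The solution is locally bounded and unique, hence continuous in $C$. Using $-h_C(w_k)\le h_C(-w_k)$, we get

$$(1-\alpha)z(C)+\beta\le\rho(C)\le z(C)+2\beta,\qquad 0\le b_k(C)\le2\rho(C).\tag{3.5}$$

In a fine audit, moreover, $b_k(C)\le\frac54\rho(C)$.

A *challenge* $q$ assigns a lottery and an expected price to every report. It has a *prize* $y(q)$ and a parameter $\ell\in(0,1)$. The *lucky* report $\{\ell\mathbf 1\}$ receives the prize for free. There are two kinds of challenge, which treat every other report $C$ as follows.

- The *prize challenge* $(y,\ell)$, for $y\in Y$, has prize $y$. Report $C$ receives $\alpha\xi(C)y$ and pays $\beta(2-\xi(C))$.
- The *sale challenge* $(k,c,\ell)$, for a reserve $c\ge0$, has prize $y_k$. If $b_k(C)\ge c$, then $C$ buys $x_k$ at price $\min\{b_k(C),\rho(C)+c\}$. Otherwise it receives $\alpha\xi(C)y_k$ for free.

Let $u(\theta,C,q)$ be the resulting utility. Our first claim bounds the regret of a truthful report.

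**Claim 3.1.** *For all $K,C\in\mathcal C$, all $\theta\in K$ and all challenges $q$,*

$$u(\theta,C,q)-u(\theta,K,q)\le\rho(K).$$

*In particular, $\theta\cdot y(q)-u(\theta,K,q)\le\rho(K)$.*

*Proof of Claim 3.1.* In a prize challenge no report earns more than $\theta\cdot y$. The difference is therefore at most 0 if $K$ is lucky, and at most $(1-\alpha\xi(K))z(K)+\beta(2-\xi(K))=\rho(K)$ otherwise.

In a sale challenge every buyer pays at least $c$. Hence no report earns more than $\max\{\theta\cdot y_k,\ \theta\cdot x_k-c\}$. There are three cases.

If $K$ is lucky, the difference is at most $\max\{0,h_K(-w_k)\}\le\rho(K)$, by (3.2).

If $K$ buys at price $p$, the difference is at most $\max\{h_K(w_k)+p,\ p-c\}$. This is at most $\rho(K)$, because $p\le b_k(K)$ and $p\le\rho(K)+c$.

Otherwise $c>b_k(K)$, and the difference is at most

$$\max\big\{(1-\alpha\xi(K))\,h_K(y_k),\ \ h_K(x_k)+h_K(w_k)-\rho(K)\big\}.$$

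The first term is at most $\rho(K)$ by (3.1) and (3.4). The second is at most $\rho(K)$ by (3.3) and (3.5). □

The second claim says that any strategy that does as well must submit the truthful bids.

**Claim 3.2.** *Let $K\in\mathcal C$, and let $\sigma$ be a distribution on $\mathcal C$ such that*

$$\theta\cdot y(q)-\mathbb E_{C\sim\sigma}\,u(\theta,C,q)\le\rho(K)\qquad\text{for all }\theta\in K\text{ and all }q.\tag{3.6}$$

*Suppose that $\sigma$ is pure or that the audit is fine. Then, $\sigma$-almost surely, $b_k(C)=b_k(K)$ and $h_C(w_k)=h_K(w_k)$ for all $k$.*

*Proof of Claim 3.2.* Since $\sigma$ has at most countably many atoms, we can fix an $\ell$ whose lucky report has probability zero. We first show that

$$\mathbb E\sqrt{b_k(C)}\le\sqrt{b_k(K)}\qquad\text{for every }k.\tag{3.7}$$

Let $\pi_c(C)$ be the price paid by $C$ in the challenge $(k,c,\ell)$. Because $\alpha y_k\le x_k$, every report but the lucky one earns at most $\theta\cdot x_k-\pi_c(C)$. Apply (3.6) to a $\theta\in K$ that maximizes $\theta\cdot w_k$. This gives

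$$\mathbb E\,\pi_c(C)\le\rho(K)-h_K(w_k)=b_k(K)\qquad\text{for every }c\ge0.\tag{3.8}$$

Suppose that $\sigma$ is a pure report $C$ with $b_k(C)>b_k(K)$. Then $\rho(C)>0$ by (3.5). At reserve $c=b_k(K)$, this report buys and pays more than $b_k(K)$, contradicting (3.8). So (3.7) holds for pure $\sigma$.

Suppose instead that the audit is fine. For every $a>0$ and every report $C$ but the lucky one,

$$\pi_{a/4}(C)\ge2\sqrt{a\,b_k(C)}-a.$$

Indeed, if $C$ does not buy, then $b_k(C)<a/4$ and the right side is negative. If $C$ buys, the inequality follows from

$$b_k(C)+a\ge2\sqrt{a\,b_k(C)}\qquad\text{and}\qquad\rho(C)+\tfrac a4+a\ \ge\ \tfrac45b_k(C)+\tfrac54a\ \ge\ 2\sqrt{a\,b_k(C)}.$$

By (3.8), $\mathbb E\sqrt{b_k(C)}\le(b_k(K)+a)/(2\sqrt a)$. Letting $a$ decrease to $b_k(K)$ proves (3.7).

The function $\chi$ is strictly increasing and strictly concave. So (3.7) and Jensen's inequality give $\mathbb E\,\xi(C)\le\xi(K)$, with equality only if $b_k(C)=b_k(K)$ almost surely for every $k$.

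For the reverse inequality, choose $y\in Y$ and $\theta\in K$ with $\theta\cdot y=z(K)$. For the challenge $(y,\ell)$, inequality (3.6) reads

$$\big(\alpha z(K)+\beta\big)\big(\xi(K)-\mathbb E\,\xi(C)\big)\le0.$$

If the first factor is positive, then $\mathbb E\,\xi(C)\ge\xi(K)$. If it is zero, then $\beta=z(K)=0$, so (3.5) gives $\xi(K)=0$ and the same inequality holds.

Thus all bids agree almost surely. Since $w_1=0$, we have $h_C(w_k)=b_1(C)-b_k(C)$, and the claim follows. □

**The mechanism.** Let

$$\alpha=\frac{\varepsilon}{6nd},\qquad g=2\alpha\mathbf 1,\qquad y^S=\Big(1-\frac\varepsilon2\Big)e_S+g\quad(S\ne\varnothing).$$

We call $g$ the *gift*. Let $w_1=0,w_2,\dots$ be dense in $[-2\alpha^2,2\alpha^2]^d$, so that $\pm w_k\le\alpha y^S$.

For each non-empty $S$, *audit $S$* has $Y=\{y^S\}$, $y_k=y^S$, $x_k=y^S-w_k$, the above $\alpha$, and $\beta=0$. We have $(1-\alpha)y^S\le x_k\le(1+\alpha)y^S$ and $\alpha\le1/12$. Hence (3.1)–(3.3) hold and the audit is fine.

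Write $\rho_S$ for its function $\rho$, and let $\rho^*=\max_S\rho_S$. By (3.5),

$$\rho^*(K)\ge(1-\alpha)(1-\varepsilon/2)\,\tau(K)\ge(1-\varepsilon)\,\tau(K).\tag{3.9}$$

The *level* of a blank report $[0,\lambda]^d$ is $\varepsilon\lambda$. Its *code* is a triple $(i,S,q)$, where $i$ is a player and $q$ is a challenge of audit $S$. We obtain the code by applying a fixed Borel surjection to the fractional part of $\lambda$. Thus every code occurs at arbitrarily high levels.

On reports $C_1,\dots,C_n$, the mechanism acts as follows.

1. If no report is blank, it runs $f$ with probability $1-\varepsilon$. It uses the remaining probability to give every player the lottery $g$ for free.
2. Suppose that some $C_j$ is blank, with level greater than $\tau(C_l)$ for all $l\ne j$. Such a $j$ is unique; let $(i,S,q)$ be its code. If $i\neq j$, player $i$ is *audited*: he gets the lottery and price that $q$ assigns to $C_i$ in audit $S$. Every player who is not audited gets $g$ for free.
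3. Otherwise, let $H$ be the highest level of a blank report. The mechanism acts as in case 1, with $F_H$ in place of $f$.

The individual lotteries are realized on disjoint events. This is feasible in cases 1 and 3 because the gifts have total mass $2\alpha nd\le\varepsilon$. In case 2 the total mass is at most $1-\varepsilon/2+\alpha+2\alpha nd\le1$.

**Individual rationality.** The rules $f$ and $F_H$ are safe. An audited report $C$ pays only when it buys some $x_k$, and its expected price is then at most

$$b_k(C)\le h_C(y^S)-h_C(w_k)\le h_C(x_k)\le\sum_Tx_k(T)\,C^\top(T).$$

We can therefore collect this price by charging a fixed fraction, at most 1, of $C^\top(T)$ when bundle $T$ is awarded.

**Claim 3.3.** *The mechanism is strictly truthful.*

*Proof of Claim 3.3.* Fix a player $i$. We may assume that his candidate set $K$ is in $\mathcal C$.

Call a profile $t$ of his opponents *hostile* if it contains a blank report whose code names $i$ and whose level $H$ exceeds $\tau$ of every other report in $t$. That report is unique; let $(i,S,q)$ be its code. A report $C$ of player $i$ is audited exactly when $t$ is hostile and $\tau(C)<H$.

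We use the following observation twice.

> (∗) If $t$ is hostile and $H>\tau(K)$, then every unaudited report earns at most $\theta\cdot g\le\theta\cdot y^S$, for every $\theta\in K$.

Indeed, apart from the gift, such a report can obtain goods only in case 3, at a price of at least $H$.

*The truthful report has regret at most $\rho^*(K)$.* Fix $t$ and $\theta\in K$. If $K$ is audited, the bound follows from Claim 3.1 and (∗).

If $K$ is not audited, it earns at least $\theta\cdot g$, by safety. An unaudited alternative earns at most $\theta\cdot g+(1-\varepsilon)\tau(K)$, so it gains at most $\rho^*(K)$ by (3.9). An audited alternative earns at most $(1+\alpha)\theta\cdot y^S$. Since $g\ge2\alpha y^S$, it gains at most $(1-\alpha)\theta\cdot y^S\le\rho_S(K)$.

*Every other strategy $\sigma$ has regret greater than $\rho^*(K)$.* Choose $S$ with $\rho_S(K)=\rho^*(K)$. The $w_k$ are dense in a neighborhood of 0, so the numbers $h_C(w_k)$ determine $C$. By Claim 3.2, there are therefore $\theta\in K$ and a challenge $q$ of audit $S$ such that

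$$\mathbb E_{C\sim\sigma}D(C)>\rho^*(K),\qquad\text{where }D(C)=\theta\cdot y^S-u(\theta,C,q).$$

Let one opponent submit a blank report with code $(i,S,q)$ and level $H>\max\{1,\tau(K)\}$, and let the others report $\{0\}$. The lucky report is then audited and earns $\theta\cdot y^S$. By (∗),

$$R_i(K,\sigma)\ge\int_{\{C\,:\,\tau(C)<H\}}D(C)\,d\sigma(C).$$

Let $H\to\infty$ with the code fixed. Since $D$ is bounded below, the right side tends to $\mathbb E\,D(C)$, which may be infinite. Hence $R_i(K,\sigma)>\rho^*(K)$. □

We can now finish the proof of Theorem 1. Part (a) holds by construction. For part (b), note that a truthful blank report $[0,\lambda]^d$ has $\lambda\le\delta$.

In case 2, every value of every player is at most $\lambda$. So $\mathrm{MSW}(\theta)\le\kappa\delta$, and the claimed bound is non-positive.

In cases 1 and 3, the mechanism runs $F_H$ with probability $1-\varepsilon$, for some $H\in[0,\varepsilon\delta]$. Take an allocation $B$ that is optimal for $\theta$, and withdraw the bundles with $K_i^\perp(B_i)<H$. Whether or not it is withdrawn, each non-empty $B_i$ contributes at least $\theta_i(B_i)-\delta-H$ to the objective of $F_H$. The expected revenue is thus at least

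$$(1-\varepsilon)\big(\mathrm{MSW}(\theta)-\kappa(1+\varepsilon)\delta\big)\ge(1-\varepsilon)\mathrm{MSW}(\theta)-\kappa\delta.$$

By safety, the welfare in these cases is at least the revenue. ■

# 4 The Second Theorem

We now allow arbitrary strategy sets and drop individual rationality.

Let $\mathbb K$ be a family of candidate sets that contains all singletons, such as all candidate sets or all $\delta$-approximate ones. A mechanism *implements* a rule $f$ on $\mathbb K^n$ in pure (or mixed) regret-minimizing strategies if

- every player's minimum regret is finite and attained, for every set in $\mathbb K$; and
- for every $K\in\mathbb K^n$, every regret-minimizing profile produces the distribution $f(K)$.

The *gain from lying* under $f$ is

$$G_i(K_i)\stackrel{\text{def}}{=}\sup_{\theta\in K_i}\ \sup_{K_i',K_{-i}}\Big(U_i\big(\theta,f(K_i',K_{-i})\big)-U_i\big(\theta,f(K_i,K_{-i})\big)\Big).$$

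**Theorem 2.** *For $n\ge2$ and a rule $f$ on $\mathbb K^n$, the following are equivalent.*

*(a) $f$ is implementable in pure regret-minimizing strategies.*

*(b) $f$ is implementable in mixed regret-minimizing strategies.*

*(c) $f$ is hull-based, and there is a constant $\Gamma$ with $G_i(K_i)\le\tau(K_i)+\Gamma$ for all $i$ and all $K_i\in\mathbb K$.*

*Moreover, a deterministic rule is implementable by a deterministic mechanism in pure regret-minimizing strategies if and only if it satisfies (c) and depends on each $K_i$ only through the numbers $h_{K_i}(e_S-e_T)$, $S,T\subseteq[m]$.*

**Discussion.** A safe rule has $G_i\le\tau$. So every hull-based way of allocating the goods is implementable, with any safe hull-based prices. This determines the best possible welfare guarantee. For a product $K$ of candidate sets, let

$$L^*(K)\stackrel{\text{def}}{=}\min_{\mu}\ \sup_{\theta\in K}\Big(\mathrm{MSW}(\theta)-\mathbb E_{A\sim\mu}\mathrm{SW}(\theta,A)\Big),$$

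where $\mu$ ranges over distributions on allocations. The players do not know $\theta$. Hence no mechanism, under any solution concept, has worst-case loss below $L^*(K)$ at $K$.

**Corollary 1.** *For $n\ge2$, there is a mechanism whose worst-case expected welfare loss is exactly $L^*(K)$ at every $K$, in both pure and mixed regret-minimizing strategies. For $\delta$-approximate $K$, we have $L^*(K)\le\min\{n,m\}\delta$.*

Indeed, the loss is convex and continuous in $\theta$, so its supremum depends only on the hulls. Apply Theorem 2 to the rule that outputs the minimizing $\mu$ of least Euclidean norm and charges nothing. The allocation of $F_0$ shows that $L^*(K)\le\kappa\delta$.

This bound is asymptotically tight. Let every $K_i$ be $[0,\delta]^d$, and draw a uniformly random matching of $\kappa$ players to $\kappa$ goods. Let each matched player value his single good at $\delta$, and let all other values be 0. Then $\mathrm{MSW}=\kappa\delta$, while every fixed allocation has expected welfare at most $\kappa\delta/\max\{n,m\}$. In particular, the term $\kappa\delta$ in Theorem 1 cannot be lowered below $(1-\varepsilon-1/\max\{n,m\})\kappa\delta$.

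On individual profiles the improvement over the VCG can be large.

**Example 4.1.** Let $n\ge4$, and let the goods be $N\cup\{a,b\}$ with $N=[n]$. Player $i$ values $\{i\}$ at exactly $\delta/2$, each of $N\cup\{a\}$ and $N\cup\{b\}$ anywhere in $[\delta,2\delta]$, and all other bundles at 0. Giving good $i$ to player $i$ is always optimal, so $\mathrm{MSW}=n\delta/2$ and $L^*(K)=0$.

In the VCG, every pure bid has regret at least $\delta$. By symmetry, assume that the player's highest bid within $N\cup\{b\}$ is at least his highest bid within $N\cup\{a\}$. Let one opponent bid a huge amount on $\{a\}$ and slightly less on $\{b\}$, with all other opposing bids 0. The player receives a bundle that may be worth at most $\delta$. He could have had $N\cup\{a\}$, which may be worth $2\delta$, almost for free.

Now consider bidding $3\delta/2$ on the two large bundles and 0 elsewhere. This bid is within $\delta/2$ of every candidate, so its regret is at most $\delta$ by the argument of [CMZ14c, Claim 3.1]. It is therefore regret-minimizing. If all players use it, the VCG obtains at most a fraction $4/n$ of MSW.

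**Proof of Theorem 2.** *Necessity.* Sets with the same hull have the same regret-minimizing strategies, so an implemented rule depends only on the hulls.

Let $\sigma_0$ be regret-minimizing for player $i$ with candidate set $\{0\}$. Replacing the zero valuation by any $\theta\in K_i$ raises every utility by an amount in $[0,\tau(K_i)]$. Therefore

$$\min_\sigma R_i(K_i,\sigma)\le R_i(K_i,\sigma_0)\le\tau(K_i)+R_i(\{0\},\sigma_0).\tag{4.1}$$

Next, in the definition of regret, average $s'$ and $t$ over regret-minimizing strategies for $K_i'$ and $K_{-i}$. This shows that $G_i(K_i)\le\min_\sigma R_i(K_i,\sigma)$. Thus each of (a) and (b) implies (c).

In a deterministic mechanism, the regret of a pure strategy is a supremum of terms of the form $h_{K_i}(e_S-e_T)$ plus a difference of prices. This gives the additional necessary condition.

*Sufficiency.* Assume (c). Take the audit with

$$\alpha=0,\qquad\beta=\max\{\Gamma,1\},\qquad Y=\{e_S:S\ne\varnothing\},\qquad y_k=\tfrac1{2d}\mathbf 1,\qquad x_k=y_k-w_k,$$

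where $w_1=0,w_2,\dots$ is dense in $[-\frac1{4d},\frac1{4d}]^d$. Here $z=\tau$, conditions (3.1)–(3.3) hold, and the audit is fine. By (3.5), $\rho(C)\ge\tau(C)+\Gamma$.

Each player either reports the hull of a set in $\mathbb K$, or makes a *call* $(i,q)$ naming another player and a challenge.

- If nobody calls, the mechanism runs $f$.
- If exactly one player calls, the named player is audited under $q$. The other reporting players receive nothing and pay nothing.
- If several players call, all reporting players receive nothing and pay nothing.

A caller receives nothing. He pays 1 more than his expected price would have been had he reported $\{0\}$.

Thus a call is always worse than the report $\{0\}$ by at least 1. Calls do not affect the best utility a player could have obtained, and no regret-minimizing strategy calls with positive probability.

Fix a player whose candidate set has hull $K$. If no opponent calls, reporting $K$ has regret at most $\tau(K)+\Gamma\le\rho(K)$. If he is audited, Claim 3.1 gives the same bound. In the remaining cases his regret is 0. By Claim 3.2, every other distribution over reports has regret greater than $\rho(K)$; the lucky reports are available because $\mathbb K$ contains all singletons. So $K$ is his unique regret minimizer, which proves (a) and (b).

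For the deterministic statement, let the pairs $(x_k,y_k)$ instead run through all $(e_T,e_S)$, starting with one where $S=T$. Conditions (3.1)–(3.3) still hold, and the mechanism is deterministic.

The truthful report again has regret at most $\rho(K)$. By the pure case of Claim 3.2, every report $C$ with regret at most $\rho(K)$ has the same bids as $K$ and the same numbers $h_C(e_S-e_T)$. A prize challenge in which $C$ is not lucky then shows that its regret is exactly $\rho(K)$. Hence the minimum is attained, and $f$ treats every minimizer as it treats $K$. ■

For bounded values and pure strategies, finitely many strategies suffice to learn the hulls to any accuracy.

**Proposition 4.2.** *Let $f$ be a safe hull-based rule on all candidate sets, and let $V\ge1$ and $\eta>0$. The probabilistic mechanism above can be restricted to finite strategy sets so that, for every candidate set $K\subseteq[0,V]^d$, every pure regret-minimizing strategy is a report within distance $\eta$ of $\widehat K$.*

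*Proof.* The space $\mathcal C_V$ of members of $\mathcal C$ contained in $[0,V]^d$ is compact. Consider $K,C\in\mathcal C_V$ at distance at least $\eta$.

If some $b_k(C)>b_k(K)$, take sale challenge $k$ with reserve $b_k(K)$. Otherwise $\xi(C)<\xi(K)$, and we take a prize challenge attaining $z(K)$. In either case $C$, if not lucky, has regret greater than $\rho(K)$. With the challenge fixed, this persists in a neighborhood of $(K,C)$. By compactness, finitely many challenges give regret at least $\rho(K)+\gamma$ for all such pairs, for some $\gamma\in(0,1)$.

Keep the calls for these challenges and for all prize challenges, each with both $\ell=1/3$ and $\ell=2/3$. Keep the two lucky reports, the report $\{0\}$, and a finite net of $\mathcal C_V$. No report is lucky for both values of $\ell$. So every report at distance at least $\eta$ from $K$ has regret at least $\rho(K)+\gamma$. A prize challenge gives every call regret at least $\tau(K)+\rho(\{0\})+1$, which is at least $\rho(K)+1$ by (4.1).

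Deleting strategies cannot increase regret, regret is 2-Lipschitz in the candidate set, and $\rho$ is uniformly continuous on $\mathcal C_V$. Hence, if the net is fine enough, the net point nearest to $K$ has regret below $\rho(K)+\gamma$. □

# 5 The Third Theorem

The mechanism of Theorem 1 relies on reports of arbitrarily large inaccuracy. For revenue, this reliance cannot be avoided.

**Theorem 3.** *Let $n\ge2$, $m\ge1$ and $\delta\ge0$. Let $M$ be a possibly probabilistic, individually rational mechanism whose strategies are exactly the $\delta$-approximate members of $\mathcal C$, and in which truthful reporting minimizes regret among pure strategies. Then there are no $r>2/3$ and $\Gamma\ge0$ such that the expected revenue is at least $r\,\mathrm{MSW}(\theta)-\Gamma$ for all report profiles $C$ and all $\theta\in C$.*

**Discussion.** Suppose that all players in fact know their valuations exactly. If only exact reports are accepted, a truthful, individually rational seller cannot guarantee more than two thirds of the surplus. If he also lets players declare ignorance, Theorem 1 gives him a fraction $1-\varepsilon$, although nobody declares it.

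**Proof.** Suppose that such $r$ and $\Gamma$ exist. Let $s_v$ be the singleton whose valuation is $v$ on the bundle $[m]$ and 0 elsewhere, and let $R(v)=R_1(s_v,s_v)$. Individual rationality gives $R(v)\le v$. Let $x(s,t)$ be the probability that player 1 receives $[m]$, and let $p(s,t)$ be his expected price.

We first bound $R$ from below. Let $t_0$ be the profile in which all his opponents report $\{0\}$. They pay nothing, so $p(s_v,t_0)\ge rv-\Gamma$. Let $\bar x=\sup_sx(s,t_0)$. For every fixed report $s$,

$$R(v)\ge\big(x(s,t_0)-\bar x+r\big)v-p(s,t_0)-\Gamma.$$

Divide by $v$, let $v\to\infty$, and then let $x(s,t_0)$ approach $\bar x$. We obtain

$$\liminf_{v\to\infty}R(v)/v\ge r.\tag{5.1}$$

For the upper bound, let $\Gamma'=\Gamma+n\delta$, and take $v>0$ with $rv-\Gamma\ge2v/3$.

**Claim 5.1.** *Fix $s'$ and $t$. Let $x,p$ denote $x(s_v,t),p(s_v,t)$, and let $x',p'$ denote $x(s',t),p(s',t)$. If $x'-x\ge2/3$, then*

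$$(x'v-p')-(xv-p)\le\tfrac23v+\Gamma'.$$

*Proof of Claim 5.1.* Write $t=(C_2,\dots,C_n)$ and $T=\max_A\sum_{j\ne1}C_j^\top(A_j)$. The opponents pay nothing when player 1 receives all the goods, and at most $T$ in total otherwise.

The revenue guarantee at $(s_v,t)$ thus gives $xv+(1-x)T\ge2v/3$. Since $x\le1/3$, it follows that $T\ge v/2$.

At $(s',t)$ the maximum welfare is at least $T-n\delta$, so $p'+(1-x')T\ge\frac23T-\Gamma'$. As $x'\ge2/3$, this gives $p'\ge(x'-\frac13)\frac v2-\Gamma'$.

Finally, $xv-p\ge0$ by individual rationality. The difference in the claim is therefore at most $(\frac{x'}2+\frac16)v+\Gamma'\le\frac23v+\Gamma'$. □

Truthful reporting minimizes regret, so $R(v+1)\le R_1(s_{v+1},s_v)$. When the value rises from $v$ to $v+1$, the gain from playing $s'$ instead of $s_v$ changes by $x'-x\le1$. Separating the cases $x'-x<2/3$ and $x'-x\ge2/3$, we get

$$R(v+1)\le\max\Big\{R(v)+\tfrac23,\ \ \tfrac23v+\Gamma'+1\Big\}.$$

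Hence $R(v)-\frac23v$ is bounded above along the large integers. This contradicts (5.1). ■
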